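\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\CPL}{\mathsf{CPL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\Imp}{\mathrm{IMP}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\down}{{\downarrow}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}}

\title{Implication over Asymmetric Models with Teams of\\ Size at Most Two Is 2EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

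\begin{document}
\maketitle

\begin{abstract}
For propositional logic with team semantics, System~C is captured by asymmetric models, in which each state carries a single team and preference need not be transitive. We ask how hard it is to reason from a conditional knowledge base when these teams have at most $k$ elements. The case $k=1$ is System~P and the unbounded case is System~C. Both are coNP-complete. We prove that the problem is 2EXPTIME-complete for every fixed $k\geq 2$, and that countermodels may need doubly exponentially many states. The same holds for cumulative models of classical propositional logic with at most $k$ valuations per state, and for those of propositional dependence logic with at most $k$ teams per state.
\end{abstract}

\section{Introduction}

A basic task in non-monotonic reasoning is to decide whether a conditional $\varphi\nm\psi$ follows from a finite set of conditionals. In the framework of Kraus, Lehmann, and Magidor (1990) (KLM), the answer depends on how much a state of a model may contain. If a state holds one valuation, one obtains System~P. If it holds an arbitrary set of valuations, one obtains System~C.

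Team semantics makes such sets the basic objects. Kontinen, Meier, and Sauerwald (2026) (KMS) introduce \emph{asymmetric models}, which have one team per state, and prove that they represent System~C over propositional logic with team semantics. The teams in their representation can be arbitrarily large. Small teams are a natural restriction: two valuations are already enough to leave a formula undecided, or to violate a dependence atom. This paper asks what it costs to reason with teams of bounded size.

One would expect the cost to be low. Every bound gives a logic between System~C and System~P, and implication is coNP-complete both for System~P (Lehmann and Magidor 1992) and for System~C (Ciabattoni, Eisenhofer, and Rozplokhas 2024). Even with nested conditionals, the standard preferential logics stay in PSPACE, or in EXPTIME under uniformity (Friedman and Halpern 1994; see also Schr\"oder, Pattinson, and Hausmann 2010). For team-based logics, Sauerwald, Meier, and Kontinen (2025) study the different problem of evaluating a conditional in a given preferential model, and Hannula (2019) shows that monotonic entailment in propositional dependence logic is complete for $\mathrm{coNEXPTIME}^{\mathrm{NP}}$.

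The work closest to our method is that of Schlechta (1996) and Gabbay and Schlechta (2008). They study smooth models whose definable sets are not closed under union, and the latter paper shows that cumulativity then splits into infinitely many conditions. Bounded teams form such a domain, because a team can satisfy a disjunction without satisfying either disjunct. We show that iterated conditions of this kind can simulate alternating exponential space.

\head{Contributions}
We consider classical propositional logic ($\CPL$), propositional logic with team semantics ($\TPL$), and propositional dependence logic ($\PDL$). For every fixed $k\geq2$ we prove the following.
\begin{description}
\item[Complexity Theorem for $\TPL$:] Implication over asymmetric models with teams of size at most $k$ is 2EXPTIME-complete. So is implication over cumulative $\CPL$-models with at most $k$ valuations per state (Theorem~\ref{thm:tpl}).
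\item[Complexity Theorem for $\PDL$:] Implication over cumulative models with at most $k$ teams per state is 2EXPTIME-complete, although there are triply exponentially many inequivalent formulas (Theorem~\ref{thm:pdl}).
\item[Size of Countermodels:] In all three cases, doubly exponentially many states always suffice and are sometimes necessary (Theorem~\ref{thm:size}).
\end{description}
By the time hierarchy theorem, none of these problems is in EXPTIME. Their separation from Systems~C and~P therefore needs no complexity-theoretic assumption.

\section{Preliminaries}

\head{Team-based Logics}
Let $N$ be a non-empty finite set of variables. Propositional formulas are built from literals, $\top$ and $\bot$ by $\wedge$ and $\vee$. In $\CPL$ the interpretations are the valuations of $N$. In $\TPL$ they are the \emph{teams}, that is, the sets of valuations. A team satisfies a literal, $\top$ or $\bot$ if all its members do. It satisfies $\varphi\wedge\psi$ if it satisfies both conjuncts, and $\varphi\vee\psi$ if it is the union of a team satisfying $\varphi$ and a team satisfying $\psi$. This logic is \emph{flat}: a team satisfies a formula exactly when all its members satisfy it classically.

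The logic $\PDL$ adds atoms ${=}(\vec p,q)$. A team satisfies such an atom if any two members that agree on $\vec p$ agree on $q$. For empty $\vec p$ we write ${=}(q)$. A set of teams over $N$ is definable in $\PDL$ if and only if it contains the empty team and is closed under subteams (Yang and V\"a\"an\"anen 2016).

\head{Cumulative Models}
Consider a triple $\langle\cS,\ell,R\rangle$, where $\ell$ assigns a set of interpretations to each \emph{state} $s\in\cS$ and $R$ is a binary relation on $\cS$. Let $\cS(\varphi)$ be the set of states all of whose interpretations satisfy $\varphi$. A state $s\in T\subseteq\cS$ is \emph{minimal} in $T$ if no $s'\in T$ has $s'Rs$. The set $T$ is \emph{smooth} if for every non-minimal $s\in T$ there is a minimal $s'\in T$ with $s'Rs$. The triple is a \emph{cumulative model} if every $\cS(\varphi)$ is smooth. It satisfies $\varphi\nm\psi$ if all minimal states of $\cS(\varphi)$ lie in $\cS(\psi)$.

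Following KMS, a cumulative model is \emph{asymmetric} if $R$ is asymmetric and every $\ell(s)$ is a singleton. It is \emph{preferential} if, in addition, $R$ is transitive.

\begin{definition}
A model for $\TPL$ is \emph{$k$-bounded} if it is asymmetric and each of its teams has at most $k$ elements. A model for $\CPL$ or $\PDL$ is \emph{$k$-bounded} if it is cumulative and $|\ell(s)|\leq k$ for all $s$.

For each of these logics $\mathsf L$, the problem $\Imp_k(\mathsf L)$ takes a finite set $K$ of conditionals and a further conditional, the \emph{query}. It asks whether every $k$-bounded model of $K$, over the variables of the input, satisfies the query.
\end{definition}

Hardness always refers to polynomial-time many-one reductions. For comparison, we record the cases that reduce to known results. The proof is in the supplemental material.

\begin{proposition}\label{prop:easy}
Implication for $\TPL$ is coNP-complete over each of the following classes: all asymmetric models, the $1$-bounded models, and the preferential $k$-bounded models for any fixed $k\geq1$.
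\end{proposition}

\section{Bounded Models and Certificates}

\head{Models over Finite Sets}
Let $W$ be a finite set and $\cD\subseteq\mathcal P(W)$. A \emph{$k$-model over $(W,\cD)$} is a triple $\langle\cS,\ell,R\rangle$ with $\ell(s)\subseteq W$ and $|\ell(s)|\leq k$, such that $\cS(A)=\{s\mid\ell(s)\subseteq A\}$ is smooth for all $A\in\cD$. A conditional is now a pair $(A,B)\in\cD^2$. It is satisfied if $\ell(s)\subseteq B$ for all minimal $s\in\cS(A)$. If $\cD=\mathcal P(W)$, we just say \emph{over $W$}. An \emph{instance} consists of a set $K$ of conditionals and a query. A \emph{countermodel} is a $k$-model that satisfies $K$ but not the query.

Let $W$ be the set of valuations. The $k$-bounded $\CPL$-models are then the $k$-models over $W$. By flatness, the $k$-bounded $\TPL$-models correspond to those in which $R$ is asymmetric. For $\PDL$, removing the empty team from every $\ell(s)$ changes no set $\cS(\varphi)$. There we let $W$ be the set of non-empty teams, ordered by inclusion, and $\cD$ the family of its downward closed subsets.

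\head{Certificates}
Whether a state is minimal in $\cS(A)$ depends only on its own label and the labels of its predecessors. The next definition keeps just this information. It is a variant of the familiar technique of indexing copies of a model by what lies below them (cf.\ Schlechta 1996).

\begin{definition}
A \emph{label} is a non-empty subset of $W$ with at most $k$ elements. A \emph{profile} is a pair $(g,E)$ of a label $g$ and a set $E$ of labels. It is \emph{active} at $A\subseteq W$ if $g\subseteq A$ and no member of $E$ is a subset of $A$. A set $\cC$ of profiles is a \emph{certificate over $(W,\cD)$} if the following holds.
\begin{enumerate}
\item[\textup{(S)}] If $(g,E)\in\cC$, $g\subseteq A\in\cD$, and $(g,E)$ is not active at $A$, then some $(g',E')\in\cC$ with $g'\in E$ is active at $A$.
\end{enumerate}
It \emph{satisfies} $(A,B)$ if $g\subseteq B$ for all $(g,E)\in\cC$ that are active at $A$.
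\end{definition}

\begin{lemma}\label{lem:cert}
Every $k$-model satisfies the same conditionals as some certificate with at most as many profiles as the model has states. Every certificate satisfies the same conditionals as some $k$-model whose states are its profiles, whose labels are non-empty, and whose relation is asymmetric.
\end{lemma}

\begin{proof}
Call a state $s$ \emph{proper} if $\ell(s)\neq\emptyset$ and $\ell(s')\neq\emptyset$ for all $s'Rs$. An improper state has an empty label or is never minimal, so it violates no conditional. Give each proper state $s$ the profile $(\ell(s),\{\ell(s')\mid s'Rs\})$. This profile is active at $A$ exactly when $s$ is minimal in $\cS(A)$. If $s$ is proper and $s'Rs$ is minimal in $\cS(A)$, then $s'$ is proper too. Hence smoothness gives (S).

Conversely, take the profiles as states and put $\ell(g,E)=g$. Let $(g',E')\,R\,(g,E)$ hold if $g'\in E$ and $g\notin E'$. This relation is asymmetric, and a profile that is active at $A$ is minimal in $\cS(A)$. Suppose $g\subseteq A\in\cD$ and $(g,E)$ is not active at $A$. The profile $(g',E')$ given by (S) is active at $A$, so $g\notin E'$ and $(g',E')\,R\,(g,E)$. Thus $\cS(A)$ is smooth, and its minimal states are the active profiles.
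\end{proof}

We will also change the underlying set. The routine proof of the next lemma is in the supplemental material.

\begin{lemma}\label{lem:change}
For each of the following pairs of instances, a countermodel for either one yields a countermodel for the other with at most as many states.
\begin{enumerate}[(a)]
\item An instance over $W'$, and the instance over $W$ obtained by taking preimages under a surjection $\pi\colon W\to W'$, both with bound $k$.
\item An instance over $W_0$, and the same instance over $(W,\cD)$, where $W_0\subseteq W$ and $\mathcal P(W_0)\subseteq\cD$, both with bound $k$.
\item An instance over $W$ with bound $2$, and the following instance with bound $k\geq2$ over $W\cup D$, where $D$ consists of $k-2$ new points: add $D$ to both sides of every conditional, and then add $((W\cup D)\setminus\{d\},\emptyset)$ to $K$ for each $d\in D$.
\end{enumerate}
\end{lemma}

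\section{Complexity Theorems}

\subsection{Propositional Logic with Team Semantics}

\begin{theorem}\label{thm:tpl}
For every fixed $k\geq2$, the problems $\Imp_k(\TPL)$ and $\Imp_k(\CPL)$ coincide and are 2EXPTIME-complete.
\end{theorem}

The two problems coincide by Lemma~\ref{lem:cert}. The upper bound is an elimination argument in the style of Pratt (1979).

\begin{proposition}\label{prop:upper}
For fixed $k$, one can decide in time $2^{O(|W|^k)}$ whether an instance over $W$ has a countermodel. If it has one, it has one with $2^{O(|W|^k)}$ states.
\end{proposition}

\begin{proof}
There are at most $|W|^k$ labels, and hence $2^{O(|W|^k)}$ profiles. Start with all profiles $(g,E)$ such that $g\subseteq B$ whenever $(A,B)\in K$ and $(g,E)$ is active at $A$. Repeatedly delete a profile for which (S) fails in the current set. What remains is a certificate satisfying $K$. By induction on the deletions, it contains every certificate satisfying $K$. By Lemma~\ref{lem:cert}, there is a countermodel exactly when this certificate violates the query.
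\end{proof}

For the lower bound we work with $k=2$ until the last step. We first show that conditionals can express Horn rules whose chaining is restricted by a graph. We then use such rules to simulate a machine.

\head{Rule Systems}
A \emph{rule system} $\Sigma$ consists of a finite set $V$ of \emph{vertices}, a family of subsets of $V$ that covers $V$, called \emph{blocks}, and a set of rules. Two vertices are \emph{compatible} if they lie in a common block. A \emph{clique} is a set of pairwise compatible vertices. A \emph{rule} has the form $X\leftarrow Y$, where the \emph{head} $X$ and the \emph{body} $Y$ are disjoint and $X\cup Y$ is a clique.

Let $u$ be a new point. Write $B^u=B\cup\{u\}$ for $B\subseteq V$, and $\hat x=\{u,x\}$ for $x\in V$. Over $W=V^u$ we define
\[
K_\Sigma=\{(\{u\},\emptyset)\}\cup\{(Z,\emptyset)\mid Z\text{ a block}\}\cup\{((X\cup Y)^u,Y^u)\mid X\leftarrow Y\text{ a rule}\}.
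\]

Let $\cC$ be a certificate over $W$ that satisfies $K_\Sigma$. No profile of $\cC$ has its label inside a block or inside $\{u\}$. Otherwise (S) would give a profile active at that set, contrary to $K_\Sigma$. So if $A$ is a clique, every profile of $\cC$ with label inside $A^u$ has a label $\hat x$ with $x\in A$. Using (S) once more, we obtain for $(\hat v,E)\in\cC$ and every clique $A\ni v$:
\begin{equation}
(\hat v,E)\text{ is active at }A^u\iff\hat x\notin E\text{ for all }x\in A.\tag{$\star$}\label{eq:star}
\end{equation}

We write $B\rhd v$ if $B\cup\{v\}$ is a clique and no profile of $\cC$ with label $\hat v$ is active at $(B\cup\{v\})^u$. For a clique $B\cup\{v\}$ with $v\notin B$, this says exactly that $\cC$ satisfies
\[
Q(B,v)=\big((B\cup\{v\})^u,\;B^u\big).
\]
Let $\Cl_v(B)$ be the least set $T\supseteq B$ with the following property: if $B'\subseteq T$, $B'\rhd x$, and $B'\cup\{x,v\}$ is a clique, then $x\in T$. Thus steps may be chained as long as each is compatible with the final conclusion $v$. This is the form that the iterated cumulativity conditions of Gabbay and Schlechta (2008) take here.

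\begin{lemma}\label{lem:chain}
The following hold for every certificate $\cC$ satisfying $K_\Sigma$.
\begin{enumerate}[(a)]
\item If $X\leftarrow Y$ is a rule and $x\in X$, then $Y\rhd x$.
\item If $B\cup\{v\}$ is a clique and $B''\rhd v$ for some $B''\subseteq\Cl_v(B)$, then $B\rhd v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(\hat x,E)\in\cC$. As $x\notin Y$, this profile is not active at $(X\cup Y)^u$. By (S), some profile that is active there has its label in $E$. That label lies inside $Y^u$. Hence $(\hat x,E)$ is not active at $(Y\cup\{x\})^u$.

(b) Suppose that $(\hat v,E)\in\cC$ is active at $(B\cup\{v\})^u$. Then $T=\{x\in V\mid\hat x\notin E\}$ contains $B\cup\{v\}$. We show that $T$ has the closure property. Let $B'\subseteq T$ and $B'\rhd x$, and let $A=B'\cup\{x,v\}$ be a clique. If $x\notin T$, then $(\hat v,E)$ is not active at $A^u$. By (S), a profile with label in $E$ is active at $A^u$. Since $B'\cup\{v\}\subseteq T$, its label is $\hat x$. It is then also active at the smaller set $(B'\cup\{x\})^u$, contradicting $B'\rhd x$.

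Therefore $B''\subseteq\Cl_v(B)\subseteq T$. By \eqref{eq:star}, $(\hat v,E)$ is active at $(B''\cup\{v\})^u$, contradicting $B''\rhd v$.
\end{proof}

To build countermodels we use a counterpart of certificates on the level of vertices. A \emph{refutation} for $\Sigma$ is a set $\cF$ of pairs $(v,P)$, with $v\in V$ and $P\subseteq V$, such that for every $(v,P)\in\cF$:
\begin{enumerate}
\item[(F1)] $P$ meets the body of every rule whose head contains $v$;
\item[(F2)] if a clique $B\ni v$ meets $P$, then there is $(v',P')\in\cF$ with $v'\in B\cap P$ and $B\cap P'=\emptyset$.
\end{enumerate}

\begin{lemma}\label{lem:refute}
Let $(v,P)$ belong to a refutation, and let $B\cup\{v\}$ be a clique disjoint from $P$ with $v\notin B$. Then some certificate satisfies $K_\Sigma$ but not $Q(B,v)$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the set of unordered pairs of incompatible vertices. Take the profiles $(e,\emptyset)$ for $e\in\Delta$, and $(\hat y,\Delta\cup\{\hat x\mid x\in P'\})$ for all $(y,P')$ in the refutation.

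Condition (S) is trivial for profiles of the first kind. Suppose that the profile of $(y,P')$ is not active at $A\supseteq\hat y$. If $A$ includes some $e\in\Delta$, then $(e,\emptyset)$ is as required. Otherwise $A\setminus\{u\}$ is a clique that meets $P'$, and (F2) supplies the required profile.

No label lies inside a block or inside $\{u\}$. For a rule $X\leftarrow Y$, the clique $X\cup Y$ includes no member of $\Delta$. By (F1), no profile with a label $\hat x$, $x\in X$, is active at $(X\cup Y)^u$. So $K_\Sigma$ is satisfied. The profile of $(v,P)$ is active at $(B\cup\{v\})^u$ and violates $Q(B,v)$.
\end{proof}

\head{Machines}
The class 2EXPTIME equals alternating exponential space (Chandra, Kozen, and Stockmeyer 1981). Fix a one-tape alternating machine that uses at most $2^n$ tape positions, where $n\geq2$ is polynomial in the input length. We make the usual normalisations. Every configuration has two successors, possibly equal. Existential and universal steps alternate, starting with an existential one. The machine accepts by reaching a fixed state on a fixed symbol at position $0$, and it rejects by looping.

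We store the machine state at the head position. A configuration is then a map $C\colon\mathbb Z_{2^n}\to\Gamma$ for a fixed alphabet $\Gamma$, and acceptance is signalled by $C(0)=\checkmark$ for a symbol $\checkmark\in\Gamma$. The two successors of $C$ are given by fixed maps $f_0,f_1\colon\Gamma^3\to\Gamma$ through
\[
F_c(C)(a)=f_c\big(C(a-1),C(a),C(a+1)\big).
\]
Let $\Acc$ be the least set of pairs $(i,C)$, with $i\in\mathbb Z_4$ and $C\colon\mathbb Z_{2^n}\to\Gamma$, that contains $(i,C)$ whenever
\begin{enumerate}
\item[(A1)] $C(0)=\checkmark$, or
\item[(A2)] $i$ is even and it contains $(i+1,F_c(C))$ for some $c\in\{0,1\}$, or
\item[(A3)] $i$ is odd and it contains $(i+1,F_c(C))$ for both $c\in\{0,1\}$.
\end{enumerate}
The input is accepted exactly when $(0,C_0)\in\Acc$, where $C_0$ is the initial configuration. We call $i$ the \emph{phase}.

\head{The Construction}
There are two obstacles. The computation is doubly exponentially long, so vertices must be reused. We cycle through four phases and make opposite phases incompatible. Moreover, only polynomially many rules are available for exponentially many tape positions. We therefore use rules with very large bodies, and let each conclusion obtain the irrelevant part of the body from auxiliary vertices.

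Below, $i$ and $\rho$ range over $\mathbb Z_4$, $c$ and $c'$ over $\{0,1\}$, and $d$ over $\{-1,0,1\}$. The symbol $\equiv$ denotes congruence modulo $4$. The index $j$ ranges over the $24n$ tuples $(\rho,d,h,\varepsilon)$ with $0\leq h<n$ and $\varepsilon\in\{0,1\}$. The vertices are
\begin{itemize}
\item the \emph{cells} $(i,c,a,\sigma)$, with \emph{address} $a\in\mathbb Z_{2^n}$ and $\sigma\in\Gamma$;
\item the \emph{goals} $q_{i,c}$;
\item the auxiliary vertices $t$, $w_i$ and $b_{i,j}$.
\end{itemize}
The component $c$ records which successor was chosen last. Let $L_{i,c}$ be the set of cells that begin with $(i,c)$, and let $L_i=L_{i,0}\cup L_{i,1}$. A configuration $C$ is represented by the sets
\[
C^{i,c}=\{(i,c,a,C(a))\mid a\in\mathbb Z_{2^n}\}.
\]
For $y\in L_{i+1}$ with address $a$, let $\Near(y)$ consist of the cells of $L_i$ with address $a-1$, $a$ or $a+1$. For $j=(\rho,d,h,\varepsilon)$ define
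\begin{align*}
Y_{i,j}&=\{y\in L_{i+1}\mid\text{the address $a$ of $y$ has $a\equiv\rho$, and bit $h$ of $a+d$ is $\varepsilon$}\},\\
X_{i,j}&=\{x\in L_i\mid\text{the address $a'$ of $x$ has $a'\equiv\rho+d$, and bit $h$ of $a'$ is not $\varepsilon$}\}.
\end{align*}
Two addresses differ exactly when they differ in some bit, and $a-1$, $a$, $a+1$ are distinct modulo~$4$. So for $y\in L_{i+1}$ with address $a$ and $x\in L_i$ with address $a'$ we have
\begin{equation}
y\in Y_{i,j}\text{ and }x\in X_{i,j}\text{ for some }j\iff a'\not\equiv a+2\text{ and }x\notin\Near(y).\tag{$\dagger$}\label{eq:far}
\end{equation}

The blocks are, for all values of the indices,
\begin{gather*}
\{t,q_{i,c}\}\cup L_{i,c}\cup L_{i+1},\qquad\{q_{i,0},q_{i,1},q_{i+1,0},q_{i+1,1}\},\\
\{t,w_i\}\cup L_{i+1},\qquad\{w_i,b_{i,j}\},\qquad\{b_{i,j}\}\cup X_{i,j}\cup Y_{i,j}.
\end{gather*}
From this list we read off three facts about distinct vertices.
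\begin{enumerate}
\item[(I1)] A cell of $L_i$ is compatible neither with $w_i$ nor with any cell of $L_{i+2}$.
\item[(I2)] The vertex $b_{i,j}$ is compatible only with $w_i$ and the cells of $X_{i,j}\cup Y_{i,j}$.
\item[(I3)] The goal $q_{i,c}$ is compatible only with $t$, the cells of $L_{i,c}\cup L_{i+1}$, and the goals whose phase is not $i+2$.
\end{enumerate}

There are three groups of rules. The \emph{auxiliary rules} are
\[
\{w_i\}\leftarrow\{t\},\qquad\{b_{i,j}\}\leftarrow\{w_i\},\qquad X_{i,j}\leftarrow\{b_{i,j}\}.
\]
The \emph{transition rules} are, for all $i,c,c',\rho$ and all $\vec\sigma=(\sigma_{-1},\sigma_0,\sigma_1)\in\Gamma^3$,
\[
\{(i+1,c',a,f_{c'}(\vec\sigma))\mid a\equiv\rho\}\leftarrow\{(i,c,a',\sigma_d)\mid d\in\{-1,0,1\},\ a'\equiv\rho+d\}.
\]
The \emph{goal rules} are $\{q_{i,c}\}\leftarrow\{(i,c,0,\checkmark)\}$ for all $i$ and $c$, together with
\[
\{q_{i,c}\}\leftarrow\{q_{i+1,c'}\}\quad(i\text{ even}),\qquad\{q_{i,c}\}\leftarrow\{q_{i+1,0},q_{i+1,1}\}\quad(i\text{ odd}).
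\]
In each rule, head and body are disjoint and lie in one block. So we have defined a rule system $\Sigma$, and it has $O(n)$ blocks and rules. The query is
\[
Q_0=Q\big(C_0^{0,0}\cup\{t\},\,q_{0,0}\big).
\]

\begin{proposition}\label{prop:accept}
For a certificate satisfying $K_\Sigma$, let $G$ be the set of all $(i,C)$ such that $C^{i,c}\cup\{t\}\rhd q_{i,c}$ for both $c$. Then $G$ is closed under \textup{(A1)--(A3)}. In particular, if $(0,C_0)\in\Acc$, then the certificate satisfies $Q_0$.
\end{proposition}

\begin{proof}
Fix $i$, $c$ and $C$, and put $B=C^{i,c}\cup\{t\}$. We use Lemma~\ref{lem:chain}(a) tacitly.

We first show that $B\rhd y$ for every $y\in F_{c'}(C)^{i+1,c'}$. The sets $B\cup\{y\}$ and $\{t,w_i,y\}$ are cliques, and the second gives $w_i\in\Cl_y(B)$. If $y\in Y_{i,j}$, then $\{w_i,b_{i,j},y\}$ is a clique, so $b_{i,j}\in\Cl_y(B)$. In that case $\{b_{i,j},x,y\}$ is a clique for each $x\in X_{i,j}$, so $X_{i,j}\subseteq\Cl_y(B)$.

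Let $a$ be the address of $y$. Take the transition rule for $i,c,c'$ with $\rho\equiv a$ and $\sigma_d=C(a+d)$. Its head contains $y$. The elements of its body that lie in $\Near(y)$ belong to $B$. By \eqref{eq:far}, all others belong to sets $X_{i,j}$ with $y\in Y_{i,j}$. Hence the body is included in $\Cl_y(B)$, and Lemma~\ref{lem:chain}(b) gives $B\rhd y$.

Now let $q=q_{i,c}$. As $B\cup L_{i+1}\cup\{q\}$ is a clique, the first part gives $F_{c'}(C)^{i+1,c'}\subseteq\Cl_q(B)$ for both $c'$. The set $F_{c'}(C)^{i+1,c'}\cup\{t,q_{i+1,c'},q\}$ is also a clique. So $q_{i+1,c'}\in\Cl_q(B)$ whenever $(i+1,F_{c'}(C))\in G$. Thus, if one of (A1)--(A3) applies to $(i,C)$ with respect to $G$, then $\Cl_q(B)$ includes the body of a goal rule with head $\{q\}$. Lemma~\ref{lem:chain}(b) gives $B\rhd q$. As $c$ was arbitrary, $(i,C)\in G$.
\end{proof}

\begin{proposition}\label{prop:reject}
If $(0,C_0)\notin\Acc$, then some certificate satisfies $K_\Sigma$ but not $Q_0$.
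\end{proposition}

\begin{proof}
For a cell $y\in L_i$, let $M(y)=\{b_{i,j}\mid y\in X_{i,j}\}$. Call $H\subseteq\Near(y)$ \emph{admissible} for $y$ if it meets the body of every transition rule whose head contains $y$. The set $\Near(y)$ is itself admissible. For a configuration $C$, let
\[
P_{i,c,C}=(L_{i,c}\setminus C^{i,c})\;\cup\;\bigcup_{c'}\big(L_{i+1,c'}\setminus F_{c'}(C)^{i+1,c'}\big)\;\cup\;\{q_{i+1,c'}\mid(i+1,F_{c'}(C))\notin\Acc\}.
\]
Let $\cF$ consist of the following pairs:
\begin{itemize}
\item $(t,\emptyset)$, $(w_i,\{t\})$ and $(b_{i,j},\{w_i\})$;
\item $(y,M(y)\cup H)$, for each cell $y$ and each $H$ admissible for $y$;
\item $(q_{i,c},P_{i,c,C})$, for each $(i,C)\notin\Acc$ and each $c$.
\end{itemize}
We call $(y,M(y)\cup\Near(y))$ the \emph{default pair} of $y$.

Condition (F1) holds by construction for the auxiliary and transition rules. It holds for the goal rules because none of (A1)--(A3) applies to a pair outside $\Acc$. For (F2), let $(v,P)\in\cF$, and let $B\ni v$ be a clique that meets $P$. Then $v\neq t$.

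\smallskip\noindent[Case $v=w_i$]
Here $t\in B$, and we take $(t,\emptyset)$.

\smallskip\noindent[Case $v=b_{i,j}$]
Here $w_i\in B$, and $t\notin B$ by (I2). We take $(w_i,\{t\})$.

\smallskip\noindent[Case $v\in L_i$]
If $B$ contains some $b_{i,j}\in M(v)$, we take $(b_{i,j},\{w_i\})$, since $w_i\notin B$ by (I1). Otherwise $B\cap P$ contains a cell $x\in\Near(v)\subseteq L_{i-1}$, and we take its default pair. The set $\Near(x)\subseteq L_{i-2}$ is disjoint from $B$ by (I1). Let $b_{i-1,j}\in M(x)$, so that $x\in X_{i-1,j}$. As $x\in\Near(v)$, \eqref{eq:far} gives $v\notin Y_{i-1,j}$. Also $v\notin X_{i-1,j}$, because $v$ has phase $i$. By (I2), $b_{i-1,j}\notin B$.

\smallskip\noindent[Case $v=q_{i,c}$ and $P=P_{i,c,C}$]
By (I3), all cells of $B$ lie in $L_{i,c}\cup L_{i+1}$, no goal in $B$ has phase $i+2$, and $B$ is disjoint from every set $M(x)$. We use the first of the following subcases that applies.
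\begin{enumerate}[(i)]
\item $B$ contains some $x\in L_{i,c}\setminus C^{i,c}$. We take the default pair of $x$, since $\Near(x)\subseteq L_{i-1}$ is disjoint from $B$.
\item $B$ contains some $y=(i+1,c',a,\sigma)$ with $\sigma\neq F_{c'}(C)(a)$. Put $H=\Near(y)\setminus C^{i,c}$. Suppose that a transition rule with $y$ in its head had a body disjoint from $H$. Its parameters would satisfy $\sigma_d=C(a+d)$ for all $d$, giving $\sigma=F_{c'}(C)(a)$. So $H$ is admissible. As (i) does not apply, $B\cap H=\emptyset$. We take $(y,M(y)\cup H)$.
\item $B$ contains some $q_{i+1,c'}$ with $(i+1,C')\notin\Acc$, where $C'=F_{c'}(C)$. We take $(q_{i+1,c'},P_{i+1,c',C'})$. As (ii) does not apply, $B$ avoids $L_{i+1,c'}\setminus(C')^{i+1,c'}$. All other elements of $P_{i+1,c',C'}$ are cells or goals of phase $i+2$, and $B$ avoids these too.
\end{enumerate}

Thus $\cF$ is a refutation. The clique $C_0^{0,0}\cup\{t,q_{0,0}\}$ is disjoint from $P_{0,0,C_0}$, so Lemma~\ref{lem:refute} applies.
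\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tpl}]
Membership follows from Proposition~\ref{prop:upper} with $|W|=2^{|N|}$.

By Propositions~\ref{prop:accept} and~\ref{prop:reject} and Lemma~\ref{lem:cert}, the machine accepts exactly when the instance $(K_\Sigma,Q_0)$ has no countermodel with bound $2$. Lemma~\ref{lem:change}(c) gives an equivalent instance with bound $k$ and $O(n)$ conditionals.

It remains to write this instance with formulas. Encode each point by a valuation that consists of a tag and $n$ address bits. The cell $(i,c,a,\sigma)$ has tag $(i,c,\sigma)$ and address $a$. Every other point has a tag of its own and address $0$. There are $O(n)$ tags. Residues modulo $4$ depend on two bits. Bit $h$ of $a+1$ differs from bit $h$ of $a$ exactly when all lower bits of $a$ are $1$, and dually for $a-1$. The configuration $C_0$ is blank outside polynomially many addresses. So every set in the instance is defined by a formula computable in polynomial time. By Lemma~\ref{lem:change}(b), the valuations that encode no point do not affect the answer.
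\end{proof}

\subsection{Propositional Dependence Logic}

\begin{theorem}\label{thm:pdl}
For every fixed $k\geq2$, the problem $\Imp_k(\PDL)$ is 2EXPTIME-complete.
\end{theorem}

There are doubly exponentially many teams, so eliminating profiles directly would take triply exponential time. We would like to keep one team for each pattern of truth values of the input formulas. The difficulty is that smoothness is required only for downward closed sets, and so appears to depend on the inclusions between teams. The next proposition removes this dependence.

\begin{proposition}\label{prop:poset}
Let $\cD$ be the family of downward closed subsets of a finite partially ordered set $W$. For every $k$-model over $(W,\cD)$ there is a $k$-model over $W$ that satisfies the same conditionals from $\cD^2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cert} we may work with a certificate $\cC$ over $(W,\cD)$. Write $\down A$ for the downward closure of $A$. For labels, write $g\leq h$ if $g\subseteq\down h$. We may assume that $E$ is upward closed under $\leq$ for all $(g,E)\in\cC$. Indeed, closing $E$ upwards does not change activity at any set in $\cD$, and it preserves (S). Define
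\[
\cC'=\cC\cup\{(h,E\cup\{g\})\mid(g,E)\in\cC,\ h\text{ a label},\ g\leq h\}.
\]
An added profile is never active at a set $A\in\cD$, because $h\subseteq A$ implies $g\subseteq A$. So $\cC'$ and $\cC$ satisfy the same conditionals from $\cD^2$.

We verify (S) for $\cC'$ and an arbitrary $A\subseteq W$. Consider a profile of $\cC'$ that has its label inside $A$ and is not active at $A$. It is either some $(g,E)\in\cC$ or a profile $(h,E\cup\{g\})$ obtained from one. In both cases $g\subseteq\down A$.

\smallskip\noindent[Case $(g,E)$ is active at $\down A$]
No member of $E$ lies inside $A$. So the given profile is $(h,E\cup\{g\})$, and $g\subseteq A$. Then $(g,E)$ is active at $A$ and is as required.

\smallskip\noindent[Case $(g,E)$ is not active at $\down A$]
By (S) for $\cC$, some $(g',E')\in\cC$ with $g'\in E$ is active at $\down A$. If $g'\subseteq A$, it is also active at $A$, and we are done. Otherwise choose above each element of $g'$ an element of $A$. This gives a label $h'\subseteq A$ with $g'\leq h'$, and hence $h'\in E$. The profile $(h',E'\cup\{g'\})\in\cC'$ is active at $A$.
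\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pdl}]
Let $W$ be the set of non-empty teams. Every $k$-model over $W$ is one over $(W,\cD)$. By Proposition~\ref{prop:poset}, it therefore suffices to look for a countermodel over $W$. Map each team to the tuple of truth values of the at most $2|K|+2$ input formulas, and let $W'$ be the image. Then $|W'|\leq4^{|K|+1}$. We can compute $W'$ in doubly exponential time by evaluating all subformulas on all teams. The instance is the preimage of an instance over $W'$. So Lemma~\ref{lem:change}(a) and Proposition~\ref{prop:upper} give membership in 2EXPTIME.

For hardness, take an instance of $\Imp_k(\CPL)$ and replace each of its antecedents and consequents $\varphi$ by $\varphi\wedge\bigwedge_{p\in N}{=}(p)$. The non-empty teams satisfying this formula are the singletons $\{v\}$ with $v\models\varphi$. Every set of singleton teams is downward closed in $W$. By Lemma~\ref{lem:change}(b), the replacement preserves the answer.
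\end{proof}

\subsection{Size of Countermodels}

\begin{theorem}\label{thm:size}
Fix $k\geq2$ and $\mathsf L\in\{\CPL,\TPL,\PDL\}$. Every negative instance of $\Imp_k(\mathsf L)$ of length $m$ has a $k$-bounded countermodel with $2^{2^{O(m)}}$ states. For every $r\geq1$ there is a negative instance, of length polynomial in $r$, all of whose $k$-bounded countermodels have at least $2^{2^r}$ states.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}, applied as in the two membership proofs.

For the lower bound, we apply the construction to a deterministic machine, so that $f_0=f_1$. For $z,z'\in\{0,1\}^{2^r}$, let $C_{z,z'}$ be the configuration with $z\#z'$ on the tape and the head at position $0$ in a designated state. On input $1^r$, the machine first produces $C_{z,z}$ for $z=0\cdots0$. From $C_{z,z'}$ it accepts if $z\neq z'$. Otherwise it increments both words modulo $2^{2^r}$ and returns to position $0$ in the designated state. It needs $2^{O(r)}$ tape positions. Its run on $1^r$ visits every $C_{z,z}$ and never accepts, so the resulting instance is negative.

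By Lemmas~\ref{lem:cert} and~\ref{lem:change}, it suffices to count the profiles of a certificate that satisfies $K_\Sigma$ but not $Q_0$. Let $G$ be as in Proposition~\ref{prop:accept}. Then $(0,C_0)\notin G$. Since $G$ is closed under (A2) and (A3), no pair $(i,C)$ along the run lies in $G$. So for each $z$ there are $i$, $c$ and a profile with label $\hat q_{i,c}$ that is active at $(C_{z,z}^{i,c}\cup\{t,q_{i,c}\})^u$.

Suppose that distinct words $z$ and $z'$ receive the same profile, and hence the same $i$ and $c$. We have $C_{z,z'}^{i,c}\subseteq C_{z,z}^{i,c}\cup C_{z',z'}^{i,c}$. By \eqref{eq:star}, the profile is active at $(C_{z,z'}^{i,c}\cup\{t,q_{i,c}\})^u$. This contradicts $(i,C_{z,z'})\in\Acc\subseteq G$. So there are at least $2^{2^r}$ profiles.
\end{proof}

\section{Conclusion}

Bounding the teams of an asymmetric model by a constant $k\geq2$ gives a logic that lies between System~C and System~P and is provably harder than both. Table~\ref{tab:landscape} shows that, for $\TPL$, the problem returns to coNP if one drops the bound or requires transitivity. Dependence atoms do not raise the complexity further when there are at most $k$ teams per state.

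\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Logic&Models&Implication&Result\\
\midrule
$\TPL$&asymmetric, teams of size $\leq1$&coNP-complete&Prop.~\ref{prop:easy}\\
$\TPL$&asymmetric, teams of any size&coNP-complete&Prop.~\ref{prop:easy}\\
$\TPL$&preferential, teams of size $\leq k$&coNP-complete&Prop.~\ref{prop:easy}\\
$\TPL$&asymmetric, teams of size $\leq k$&2EXPTIME-complete&Thm.~\ref{thm:tpl}\\
$\CPL$&cumulative, $\leq k$ valuations per state&2EXPTIME-complete&Thm.~\ref{thm:tpl}\\
$\PDL$&cumulative, $\leq k$ teams per state&2EXPTIME-complete&Thm.~\ref{thm:pdl}\\
\bottomrule
\end{tabular}
\caption{Complexity of implication, for fixed $k\geq2$.}
\label{tab:landscape}
\end{table}

We leave two questions open. The proof of Proposition~\ref{prop:poset} uses the fact that every element of $\down A$ lies below a single element of $A$. Closure under unions of teams has no such property, so the argument does not cover propositional inclusion logic. Also, our reduction uses conditionals with consequent $\bot$, and we have not determined the complexity over models in which every satisfiable formula holds in some state with a non-empty team.

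\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chandra, A.~K.; Kozen, D.~C.; and Stockmeyer, L.~J. 1981. Alternation. \emph{Journal of the ACM} 28(1):114--133.

Ciabattoni, A.; Eisenhofer, C.; and Rozplokhas, D. 2024. Strongly analytic calculi for KLM logics with SMT-based prover. In \emph{Proc.\ KR 2024}.

Friedman, N., and Halpern, J.~Y. 1994. On the complexity of conditional logics. In \emph{Proc.\ KR 1994}.

Gabbay, D.~M., and Schlechta, K. 2008. Cumulativity without closure of the domain under finite unions. arXiv:0808.3077.

Hannula, M. 2019. Validity and entailment in modal and propositional dependence logics. \emph{Logical Methods in Computer Science} 15(2).

Kontinen, J.; Meier, A.; and Sauerwald, K. 2026. Representation theorems for cumulative propositional dependence logics. arXiv:2602.21360.

Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44:167--207.

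Lehmann, D., and Magidor, M. 1992. What does a conditional knowledge base entail? \emph{Artificial Intelligence} 55:1--60.

Pratt, V.~R. 1979. Models of program logics. In \emph{Proc.\ FOCS 1979}.

Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. arXiv:2505.08522.

Schlechta, K. 1996. Completeness and incompleteness for plausibility logic. \emph{Journal of Logic, Language and Information} 5.

Schr\"oder, L.; Pattinson, D.; and Hausmann, D. 2010. Optimal tableaux for conditional logics with cautious monotonicity. In \emph{Proc.\ ECAI 2010}.

Yang, F., and V\"a\"an\"anen, J. 2016. Propositional logics of dependence. \emph{Annals of Pure and Applied Logic} 167(7):557--589.
\par\endgroup

\appendix
\section*{Supplemental Material}
\section{Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
For $K=\emptyset$, each problem is classical entailment, which is coNP-hard. We show membership.

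By KMS, the asymmetric $\TPL$-models define exactly the relations that satisfy System~C. Implication in System~C is in coNP (Ciabattoni, Eisenhofer, and Rozplokhas 2024).

The $1$-bounded models satisfy System~C. They also satisfy the rule Or, since a team with at most one element that satisfies $\varphi\vee\psi$ satisfies $\varphi$ or $\psi$. They include all classical preferential models, for which System~P is complete (KLM). So they define implication in System~P, which is in coNP (Lehmann and Magidor 1992).

For preferential $k$-bounded models, replace each antecedent and consequent by the conjunction of $k$ copies of it over disjoint sets of variables. We claim that this is a reduction to implication over classical preferential models. A classical countermodel of the new instance becomes a countermodel of the old one when each $k$-tuple of valuations is read as a team.

For the converse we extract a finite model, in the manner of Lehmann and Magidor (1992). In a preferential $k$-bounded countermodel for the query $\varphi\nm\psi$, choose a minimal $s_0\in\cS(\varphi)$ outside $\cS(\psi)$. Recursively, whenever a chosen state $s$ is a non-minimal element of $\cS(\alpha)$ for an antecedent $\alpha$ of $K$, choose one minimal element of $\cS(\alpha)$ below $s$. By transitivity, no antecedent is used twice along a branch. So finitely many states are chosen, and they still satisfy $K$ and violate the query. None carries the empty team, since $s_0$ falsifies $\psi$ and all states below it falsify $\varphi$. List each team as a $k$-tuple, with repetitions if needed. All subsets of a finite strict partial order are smooth, so this gives a classical preferential countermodel.
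\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
(a) Let $\tau\colon U\to U'$ be any map. Replacing each $\ell(s)$ by its image turns a $k$-model over $U$ into a $k$-model over $U'$, because the new set $\cS(A)$ is the old set $\cS(\tau^{-1}(A))$. The new model satisfies $(A,B)$ exactly when the old one satisfies $(\tau^{-1}(A),\tau^{-1}(B))$. Apply this to $\pi$ and to a right inverse of $\pi$.

(b) A $k$-model over $W_0$ is also one over $(W,\cD)$, since $\cS(A)=\cS(A\cap W_0)$. Conversely, restrict a $k$-model over $(W,\cD)$ to the states in $\cS(W_0)$. This leaves $\cS(A)$ unchanged for every $A\subseteq W_0$, and these sets are smooth by assumption.

(c) Given a countermodel over $W$, add $D$ to each $\ell(s)$. The new set $\cS(A)$ is the old set $\cS(A\setminus D)$ if $D\subseteq A$, and it is empty otherwise. So we obtain a countermodel over $W\cup D$.

Conversely, by Lemma~\ref{lem:cert} we may assume that a countermodel over $W\cup D$ has non-empty labels. By smoothness, the added conditionals then force $D\subseteq\ell(s)$ for all $s$. Removing $D$ leaves at most two points in each $\ell(s)$. The new set $\cS(A)$ is the old set $\cS(A\cup D)$, so we obtain a countermodel over $W$.
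\end{proof}

\end{document}
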